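# Growth-Controlled Stepsizes Match the Optimal Constant Stepsize but Cannot Accelerate Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive rules for gradient descent are commonly stabilized by letting the stepsize grow by at most a factor $q$ per iteration. We prove that this safeguard alone rules out acceleration. For each large condition number $\kappa$, we construct one smooth strongly convex problem on which every such stepsize sequence needs $\Omega(q^{-3}\kappa\ln(1/\varepsilon))$ iterations, even if it is chosen with full knowledge of the problem. The optimal constant stepsize is therefore the right benchmark for these rules, up to a factor independent of $\kappa$. We also prove that the adaptive method of Malitsky and Mishchenko already meets this benchmark. For costs that are $C^2$ near the minimizer and $\kappa\ge4000$, its worst-case Lyapunov rate is exactly $(\kappa-1)/(\kappa+1)$, and persistent oscillation of its stepsize makes it strictly faster.

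## 1. Introduction

The adaptive gradient descent (AdGD) of Malitsky and Mishchenko (2020) combines a local curvature estimate with a limit on how fast the stepsize may grow. It needs no global constants, and its design is shared by later methods (Latafat et al., 2023; Malitsky and Mishchenko, 2024).

Wang et al. (2026) proposed to measure such methods against the optimal constant stepsize, and designed a rule, AdOGD, that converges to it on quadratics. In their experiments, the oscillating stepsizes of AdGD beat this benchmark for one condition number and lose to it for a smaller one. They point to stepsize hedging as a route to faster adaptive methods for general convex costs.

Hedging does accelerate gradient descent. The silver schedule of Altschuler and Parrilo (2023) reduces the dependence on $\kappa$ to about $\kappa^{0.786}$. Lower bounds by Ma and Chen (2026), Jung et al. (2026), Ye and Liu (2026), Liu and Ye (2026), and Jeong and Hong (2026) culminated in its optimality among predetermined schedules. These bounds fit the hard function to the schedule, so they do not cover adaptive rules. Indeed, adaptive and random stepsizes can beat the silver rate (Divilkovskiy, 2026; Grimmer et al., 2026).

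Our main result shows that no such acceleration is compatible with growth control. The hard function is fixed before the stepsizes are chosen, so the result covers adaptive rules, randomized rules and line searches alike. Its building block is a chain of one-sided Huber terms, adapted from the lower bounds above, particularly Jung et al. (2026). The new step is to place chains for all schedules in one function, with summable weights as in universal coding. Growth control forces long steps to come in groups, and each group amplifies a chain enough to pay for its small weight.

Our second result gives the exact worst-case asymptotic rate of AdGD for large $\kappa$, where Malitsky and Mishchenko (2020) proved an $O(\kappa\ln(1/\varepsilon))$ bound. Yang and Yuan (2026) solved the analogous problem for the Barzilai–Borwein method. Our proof extends the balancing of extreme modes in Wang et al. (2026) to stepsizes that do not converge.

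*Organization:* Section 2 states the problem and Section 3 develops the tools. Section 4 proves the two theorems, Section 5 compares them with explicit examples, and Section 6 concludes.

*Notation:* We write $u_+=\max\{u,0\}$ and $\ln^+u=\ln\max\{u,1\}$ for real $u$. Coordinates are denoted by superscripts.

## 2. Problem Statement

Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and $\kappa=L/\mu$. Gradient descent is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).$$

**Definition 1.** The Lyapunov convergence rate is $\rho=\limsup_k\|x_k-x^*\|^{1/k}$.

The optimal constant stepsize and its worst-case rate are

$$\alpha^*=\frac2{L+\mu},\qquad \rho^*=\frac{\kappa-1}{\kappa+1}.$$

Let $L_k=\|g_k-g_{k-1}\|/\|x_k-x_{k-1}\|$. AdGD takes any $\alpha_0>0$, then $\alpha_1=1/(2L_1)$, and then

$$\alpha_{k+1}=\min\Big\{\alpha_k\sqrt{1+\alpha_k/\alpha_{k-1}},\ \frac1{2L_{k+1}}\Big\}.\tag{1}$$

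It stops at a zero gradient, in which case $\rho=0$.

**Definition 2.** For $q\ge1$, a nonnegative stepsize sequence is *$q$-controlled* if

$$\alpha_k\le q\max\{\alpha_{k-1},1/L\}\qquad\text{for all }k\ge1.\tag{2}$$

This allows arbitrarily long steps and arbitrarily sharp decreases. AdGD satisfies (2) with $q=2$ after finitely many steps. So does AdOGD, which uses $\alpha_k=2/(\min_{j\le k}L_j+\max_{j\le k}L_j)$. Any backtracking search started from $q\alpha_{k-1}$ is $q$-controlled.

We ask how much faster than $\rho^*$ a $q$-controlled sequence can be, and whether AdGD can be slower than $\rho^*$.

## 3. Preliminaries

### 3.1 One function for all stepsize sequences

Here $L=1$ and $\mu=1/\kappa\le1/2$. A *letter* is a pair $(n,\beta)$ with $n\in\{0,1,2,\dots\}$ and $\beta\in\{2,4,8,\dots\}$. Its weight is

$$\omega(n,\beta)=\tfrac16(n+1)^{-2/3}\beta^{-1/6}.$$

The squared weights of all letters sum to at most $4\cdot4/36<1/2$.

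A *word* is a sequence $w=((n_i,\beta_i))_{i=1}^J$ of letters, with $J\ge0$. Set $D_1=\prod_i\omega(n_i,\beta_i)$, $\tau_1=0$, and

$$\sigma_i=\frac{D_ie^{-\mu n_i}}{2n_i+8},\qquad \tau_{i+1}=\sigma_i\kappa(1-e^{-\mu n_i}),\qquad D_{i+1}=\tfrac12\sigma_i\beta_ie^{-\mu n_i}.$$

On $\mathbb R^{J+1}$, define

$$f_w(x)=\frac\mu2\|x\|^2+\sum_{i=1}^J\phi_i(x^i-x^{i+1}-\tau_i),\qquad \phi_i(u)=\int_0^u\min\{\sigma_i,v_+/8\}\,dv.$$

The difference operator has squared norm at most $4$. Hence $f_w$ is $1$-smooth and $\mu$-strongly convex. Its minimizer is $0$, and we start it at $(D_1,0,\dots,0)$.

Let $F$ be the direct sum of the functions $f_w$ over all words, including the empty one. Let $x_0$ collect their starting points. Then $F$ is $1$-smooth and $\mu$-strongly convex on $\ell^2$, its minimizer is $0$, and

$$\|x_0\|^2\le\sum_{J\ge0}2^{-J}=2.$$

Given nonnegative stepsizes, call a set of *marked* times $0\le t_1<\dots<t_J<N$ *admissible* if:

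- marked stepsizes are at least $2$, and unmarked ones before time $N$ are at most $\kappa/2$;
- every maximal run of consecutive marked times that does not start at $0$ has at least two elements.

Put $t_0=-1$ and $t_{J+1}=N$. Let $s_i$ be the sum of $\alpha_k$ over $t_{i-1}<k<t_i$, and let $\bar\alpha_k=\min\{\alpha_k,\kappa\}$.

**Proposition 3.** For every admissible marking, gradient descent on $F$ satisfies

$$\|x_N\|\ge\exp\Big(-4\mu\sum_{i=1}^{J+1}s_i\Big)\prod_{i=1}^J\frac{\bar\alpha_{t_i}^{5/6}}{1500\,(1+s_i)^{5/3}}.\tag{3}$$

**Proof.** Let $P_i=\prod_{t_{i-1}<k<t_i}(1-\mu\alpha_k)$, so that $P_i\ge e^{-2\mu s_i}$. Consider the word in which $n_i=\lceil-\kappa\ln P_i\rceil$ and $\beta_i$ is the largest power of two not exceeding $\bar\alpha_{t_i}$. Given the stepsizes, the blocks evolve separately, so we follow only this one. Admissibility implies that for each $i\le J$, either $n_i=0$ or $\tau_i=0$.

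We show by induction on $i$ that at time $t_{i-1}+1$,

$$x^i\ge\tau_i+D_i,\qquad x^j=0\quad(j>i).\tag{4}$$

This holds for $i=1$. Assume it for some $i\le J$. For $t_{i-1}<k\le t_i$, put $P=\prod_{t_{i-1}<t<k}(1-\mu\alpha_t)\in[e^{-\mu n_i},1]$. We claim that

$$x_k^i\ge P(\tau_i+D_i)-\sigma_i\kappa(1-P),\qquad x_k^{i+1}=\sigma_i\kappa(1-P),\tag{5}$$

and that all later coordinates vanish. At the first such $k$, this is (4).

Suppose the claim holds at $k$. Since $(1-P)\tau_i=0$ and $\kappa(1-P)\le n_i$,

$$x_k^i-x_k^{i+1}-\tau_i\ge e^{-\mu n_i}D_i-2n_i\sigma_i=8\sigma_i.$$

Thus $\phi_i'=\sigma_i$ at the current point. All later Huber terms have zero derivative, because $x_k^{i+1}\le\tau_{i+1}$ and all thresholds are nonnegative. The preceding term, if present, can only increase $x^i$. Therefore

$$x_{k+1}^i\ge(1-\mu\alpha_k)x_k^i-\alpha_k\sigma_i,\qquad x_{k+1}^{i+1}=(1-\mu\alpha_k)x_k^{i+1}+\alpha_k\sigma_i.$$

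For $k<t_i$ we have $1-\mu\alpha_k>0$, and the claim follows at $k+1$.

For $k=t_i$ we use only the equality, which holds for a step of any length. Since $e^{-\mu n_i}\ge(1-\mu)P_i$,

$$x_{t_i+1}^{i+1}-\tau_{i+1}=\sigma_i\big[\alpha_{t_i}P_i-\kappa(P_i-e^{-\mu n_i})\big]\ge\sigma_iP_i(\alpha_{t_i}-1)\ge D_{i+1}.$$

This proves (4) for $i+1$.

After the last mark, $x_{k+1}^{J+1}\ge(1-\mu\alpha_k)x_k^{J+1}$. Hence

$$\|x_N\|\ge P_{J+1}D_{J+1}\ge P_{J+1}\prod_{i=1}^J\frac{e^{-2\mu n_i}\beta_i^{5/6}}{96\,(n_i+1)^{5/3}}.$$

Now use $n_i\le2s_i+1$, $\beta_i\ge\bar\alpha_{t_i}/2$, $2\mu\le1$ and $96\cdot2^{5/2}e<1500$. ∎

### 3.2 Stationary regimes of AdGD

Now let $f$ be smooth and strongly convex on $\mathbb R^n$, and $C^2$ near $x^*$. Let $\lambda_i$ be the distinct eigenvalues of $H=\nabla^2f(x^*)$. Denote by $p_k^i$ the fraction of $\|g_k\|^2$ in the $i$-th eigenspace, and set

$$\nu_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \ell_k^2=\sum_i\lambda_i^2p_k^i.$$

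On a quadratic, AdGD obeys

$$\nu_k^2p_{k+1}^i=(1-\alpha_k\lambda_i)^2p_k^i,\qquad \alpha_{k+1}=\min\Big\{\alpha_k\sqrt{1+\alpha_k/\alpha_{k-1}},\ \frac1{2\ell_k}\Big\}.\tag{6}$$

**Proposition 4.** For each nonterminating run of AdGD, there is a stationary process $(p_k,\alpha_k,\nu_k)_{k\in\mathbb Z}$ satisfying (6) with $\ln\rho\le\mathbb E\ln\nu_0$. Moreover, $\mathbb E|\alpha_0-\alpha^*|$ is a limit point of the averages $\frac1N\sum_{k<N}|\alpha_k-\alpha^*|$ along the run.

**Proof.** AdGD converges to a minimizer of any convex function with locally Lipschitz gradient that has one (Malitsky and Mishchenko, 2020, Theorem 1). Thus $g_{k+1}=(I-\alpha_kH_k)g_k$ with $H_k\to H$, and $L_{k+1}=\ell_k+o(1)$. By (1), the stepsizes stay in a compact subset of $(0,\infty)$. So the triples $(p_k,\alpha_k,\nu_k)$ stay in a compact set and satisfy (6) up to $o(1)$.

Choose horizons $N$ that realize the upper limit defining $\rho$, and average the point masses at the first $N$ shifts of the sequence of triples. A weak limit point is stationary, satisfies (6), and extends to two-sided time. The inequality holds because $\|g_k\|$ is comparable to $\|x_k-x^*\|$, and $\ln\nu_0$ is upper semicontinuous and bounded above. The last claim follows from weak convergence. ∎

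Call an ergodic component of this process a *regime* if $\chi:=\mathbb E\ln\nu_0>-\infty$.

We use the following fact twice. If $X_k$ is finite, stationary and ergodic, and $(X_1-X_0)_+$ is integrable, then $\mathbb E(X_1-X_0)=0$. Indeed, $(X_N-X_0)/N$ tends to this mean almost surely, and to zero in probability.

**Lemma 5.** In a regime, each $p_0^i$ is almost surely zero or almost surely positive. In the second case call $\lambda_i$ *active*. If $a$ and $b$ are the smallest and largest active eigenvalues, then

$$\frac1{2b}\le\alpha_0\le\frac1{2a},\qquad \chi=\mathbb E\ln(1-a\alpha_0)=\mathbb E\ln|1-b\alpha_0|.\tag{7}$$

**Proof.** Since $\nu_k>0$, $p_k^i=0$ implies $p_{k+1}^i=0$. Ergodicity gives the first claim.

The upper bound on $\alpha_0$ follows from $\ell_k\ge a$. By (6), the sequence $\min\{\alpha_k,1/(2b)\}$ is nondecreasing, and it increases strictly when $\alpha_k<1/(2b)$. Stationarity gives the lower bound. For the identities, apply the fact above to $X_k=\ln p_k^i$. ∎

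The obstacle to proving $\rho\le\rho^*$ is that steps near $1/(2b)$ are inefficient. The next lemma shows that they must be accompanied by long steps.

**Lemma 6.** Consider a regime scaled so that $b=1$, and suppose $a\le10^{-3}$. Then $\mathbb E\,d(\alpha_0)\le\mathbb E\,c(\alpha_0)$, where

$$d(\alpha)=\big(0.81-0.72(4\alpha^2-1)\big)_+,\qquad c(\alpha)=\frac52\ln^+\frac{2(\alpha-1)}{5(1-a\alpha)}+\frac52\ln^+\frac{\alpha-3}{3(1-a\alpha)}.$$

**Proof.** We proceed in four steps.

*Step 1: reduction to one ratio.* Let $v_k^i$ be $p_k^i$ divided by the weight of the eigenvalue $a$. Define the positive quantities

$$W_k=\sum_iv_k^i\,\frac{(9\lambda_i^2-4)_+}5,\qquad M_k=\sum_iv_k^i(1-9\lambda_i^2)_+,\qquad z_k=\frac{W_k}{M_k}.$$

The definition of $\ell_k$ gives

$$\sum_iv_k^i(\lambda_i^2-\ell_k^2)_+=\sum_iv_k^i(\ell_k^2-\lambda_i^2)_+.$$

If $\ell_k\le1/3$, the left side is at least $(1-\ell_k^2)W_k$ and the right side is at most $\ell_k^2M_k$. If $\ell_k\ge2/3$, both inequalities are reversed. Consequently,

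$$\alpha_{k+1}\ge\tfrac32\ \Longrightarrow\ z_k\le\frac1{4\alpha_{k+1}^2-1},\tag{8}$$

$$\frac1{2\ell_k}\ge\psi(z_k),\qquad \psi(z):=\min\Big\{\tfrac34,\ \tfrac12\sqrt{1+1/z}\Big\}.\tag{9}$$

One step multiplies $v_k^i$ by $(1-\alpha_k\lambda_i)^2/(1-a\alpha_k)^2$. Put

$$m_k=\max\Big\{1,\frac{\alpha_k-1}{1-a\alpha_k}\Big\},\qquad \Delta_k=\ln^+\frac{M_k}{M_{k+1}}.$$

Then

$$z_{k+1}\le m_k^2e^{\Delta_k}z_k,\qquad\text{and}\qquad z_{k+1}\le\tfrac12e^{\Delta_k}z_k\ \text{ if }\alpha_k<\tfrac32.\tag{10}$$

The second bound uses $|1-\alpha\lambda|\le2/3$ for $\alpha\in[1/2,3/2]$ and $\lambda\in[2/3,1]$. The increments of $\ln M_k$ are bounded above, so they have mean zero. Therefore

$$\mathbb E\Delta_0=\mathbb E\ln^+\frac{M_1}{M_0}\le2\,\mathbb E\ln^+\frac{\alpha_0-3}{3(1-a\alpha_0)}.\tag{11}$$

*Step 2: a lower bound on short steps.* By (7), steps of size at least $3/2$ have positive probability. Hence each maximal run $s,\dots,t$ of steps below $3/2$ is finite. Fix one, and define

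$$y_{s-1}=y_s=\frac{m_{s-2}^2m_{s-1}^2e^{\Delta_{s-2}+\Delta_{s-1}}}{4\alpha_{s-1}^2-1},\qquad y_{k+1}=\tfrac12e^{\Delta_k}y_k\quad(s\le k<t).$$

By (8) and (10), $z_k\le y_k$. We claim that $\alpha_{k+1}\ge\psi(y_k)$ for $s-1\le k<t$. By (9), only the growth term in (6) needs checking.

For $k=s-1$, that term exceeds $3/2$. For $k=s$, it exceeds $\alpha_s\ge\psi(y_s)$. For $k>s$, let $u=\psi(y_{k-1})$. By induction $\alpha_k\ge u$, and also $\alpha_{k-1}<3/2$. So the squared growth term is at least

$$u^2+\tfrac23u^3\ge\min\{\tfrac9{16},\,2u^2-\tfrac14\}=\psi(y_{k-1}/2)^2\ge\psi(y_k)^2.$$

The first inequality holds because $u^2-\frac23u^3\le\frac{20}{81}$ for $u\le\frac23$, while $u^2+\frac23u^3\ge\frac{52}{81}$ otherwise.

*Step 3: summation over the run.* Let

$$\delta(y)=d(\psi(y))=(0.81-0.72/y)_+,\qquad \Phi(y)=\tfrac54\ln^+(6y/5).$$

The function $\frac54\ln(6y/5)-1.62+1.44/y$ has its minimum at $y=1.152$, where it exceeds $0.03$. Thus $\Phi\ge2\delta$, and

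$$\Phi(y)-\Phi(y/2)=\min\{\Phi(y),\tfrac54\ln2\}\ge\min\{2\delta(y),0.81\}=2\delta(y)-\delta(y/2).$$

So $V=\Phi-\delta\ge0$ satisfies $\delta(y)\le V(y)-V(y/2)$. It also satisfies $V(e^\Delta y)\le V(y)+\frac54\Delta$ for $\Delta\ge0$. Since $d$ is nonincreasing, telescoping gives

$$\sum_{k=s}^td(\alpha_k)\le\delta(y_s)+\sum_{k=s}^{t-1}\delta(y_k)\le\Phi(y_s)+\frac54\sum_{k=s}^{t-2}\Delta_k.$$

*Step 4: averaging.* We have

$$\frac{m_{s-1}^2}{4\alpha_{s-1}^2-1}\le\frac2{15}\max\Big\{1,\frac{4m_{s-1}^2}{25}\Big\}.$$

Indeed, if $\alpha_{s-1}\ge7/2$, the denominator on the left is at least $48$. Otherwise the left side is at most $\max\{\frac18,\frac{25}{192}(0.9965)^{-2}\}<\frac2{15}$. It follows that

$$\Phi(y_s)\le\sum_{k=s-2}^{s-1}\Big(\frac52\ln^+\frac{2m_k}5+\frac54\Delta_k\Big).$$

All indices charged to this run lie in $[s-2,t-1]$, and these intervals are disjoint for different runs. The ergodic theorem gives

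$$\mathbb E\,d(\alpha_0)\le\tfrac52\,\mathbb E\ln^+(2m_0/5)+\tfrac54\,\mathbb E\Delta_0.$$

Inequality (11) finishes the proof. ∎

## 4. Main Results

We first show that growth control rules out acceleration.

**Theorem 7.** There is a universal constant $C$ with the following property. For every $L\ge2\mu>0$, there are an $L$-smooth, $\mu$-strongly convex function on $\ell^2$ and a point $x_0\ne x^*$ such that, for every $q\ge1$ with $Cq^3\le\kappa$ and every $q$-controlled stepsize sequence,

$$\|x_N-x^*\|\ge\frac1{\sqrt2}\exp\Big(-\frac{Cq^3N}\kappa\Big)\|x_0-x^*\|\qquad\text{for all }N.\tag{12}$$

In particular, $\rho\ge1-Cq^3/\kappa$. If (12) is required only up to a given horizon, the function can be taken finite-dimensional.

**Proof.** Scale to $L=1$, and take $F$ and $x_0$ from Section 3.1. Set

$$K=2^{15},\qquad C=8e^6K^3,\qquad h_0=(Kq)^3\le\kappa/2.$$

Fix $N$. For $h\in[h_0,\kappa/2]$, define

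$$S(h)=\sum_{k<N}\min\{\alpha_k,h\},\qquad Q(h)=\#\{k<N:\alpha_k>h\},\qquad R(h)=\Big(\frac h{Kq}\Big)^{3/2}.$$

The function $S$ is Lipschitz, with $S'=Q$ almost everywhere. Also $R(h)=h\sqrt{h/h_0}\ge h$.

For each $k<N$ with $\alpha_k>h$, mark those of $k-2,k-1,k$ that are nonnegative. By (2), the corresponding stepsizes exceed $h/q^2$, $h/q$ and $h$, respectively. In particular, $\bar\alpha_k\ge K$ at every marked time. Every run that does not start at $0$ begins with a complete triple of this kind. The marking is therefore admissible.

Since $K^{5/6}\ge1500e$, the $i$-th factor of the product in (3) is at least

$$e\,(\bar\alpha_{t_i}/K)^{5/6}(1+s_i)^{-5/3}.$$

We can have $s_i>0$ only if $t_i$ begins a run that does not start at $0$. In that case, the first three factors $(\bar\alpha/K)^{5/6}$ of the run have product at least $R(h)^{5/3}$. Furthermore,

$$\Big(\frac{R(h)}{1+s_i}\Big)^{5/3}\ge\Big(1+\frac{s_i}{R(h)}\Big)^{-5/3}\ge e^{-2s_i/R(h)}.$$

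Using $J\ge Q(h)$ and $\sum_is_i\le S(h)$, we obtain

$$\ln\|x_N\|\ge Q(h)-\Big(4\mu+\frac2{R(h)}\Big)S(h)\qquad\text{for all }h\in[h_0,\kappa/2].\tag{13}$$

If $\|x_N\|\ge1$, then (12) holds because $\|x_0\|\le\sqrt2$. Otherwise, (13) gives $S'\le(4\mu+2/R)S$ almost everywhere, and

$$\int_{h_0}^{\kappa/2}\Big(4\mu+\frac2{R(h)}\Big)dh\le2+4=6.$$

Grönwall's inequality yields $S(\kappa/2)\le e^6S(h_0)\le e^6h_0N$. Applying (13) at $h=\kappa/2$ now gives

$$\ln\|x_N\|\ge-8\mu S(\kappa/2)\ge-Cq^3N/\kappa,$$

which proves (12).

For horizons up to $\bar N$, the proof uses only words with $J\le\bar N$, $n_i\le\kappa\bar N+1$ and $\beta_i\le\kappa$. There are finitely many of these, and the other blocks can be deleted. ∎

**Corollary 8.** For all $N\ge1$, $q\ge1$ and $L>0$, there are a finite-dimensional $L$-smooth convex function and a point $x_0\ne x^*$ such that every $q$-controlled sequence satisfies

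$$\min_{k\le N}f(x_k)-f(x^*)\ge\frac{L\|x_0-x^*\|^2}{4e^2Cq^3N}.$$

**Proof.** Take $\kappa=Cq^3N$ in Theorem 7 and use $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$. ∎

**Remark 9.** The bound on $\rho$ remains valid if (2) holds only for $k\ge k_0$, provided $\alpha_0,\dots,\alpha_{k_0}\le1/(2\mu)$. To see this, create marks only from indices $k>k_0$, count only those indices in $Q$, and leave the first $k_0+1$ terms of $S$ untruncated. Only the prefactor in (12) changes. This covers AdGD with any $\alpha_0\le1/(2\mu)$.

We next show that AdGD meets the benchmark. In the following theorem, $\mu$ and $L$ need only bound the spectrum of the Hessian at the minimizer.

**Theorem 10.** Let $f$ be smooth and strongly convex on $\mathbb R^n$ and $C^2$ near $x^*$, with $\mu I\preceq\nabla^2f(x^*)\preceq LI$. For every $x_0$ and every $\alpha_0>0$, AdGD satisfies the following.

1. If $\kappa\le3$, then $\rho\le1/2$.
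2. If $\kappa\ge4000$, then $\rho\le\rho^*$. The inequality is strict whenever $\liminf_N\frac1N\sum_{k<N}|\alpha_k-\alpha^*|>0$.

Both bounds are attained on quadratics.

**Proof.** By Proposition 4 and ergodic decomposition, it suffices to bound $\chi$ in each regime. For strictness, it suffices to show that $\chi=\ln\rho^*$ forces $\alpha_0=\alpha^*$ almost surely. Let $a\le b$ be as in Lemma 5.

*Case $\kappa\le3$.* If $a<b$, then $\ell_k>a$, so $\alpha_0<1/(2a)\le2/(a+b)$. This gives $|1-b\alpha_0|<1-a\alpha_0$, contradicting (7). Hence $a=b$ and $\chi=\ln\frac12$.

*Case $\kappa\ge4000$ and $b/a<1000$.* By (7), $e^\chi\le1-a/(2b)<1-1/2000<\rho^*$.

*Case $\kappa\ge4000$ and $b/a\ge1000$.* Scale to $b=1$ and put $\varrho=(1-a)/(1+a)\le\rho^*$. Define

$$\Gamma(\alpha)=\Big(1+\frac1a\Big)\ln\varrho-\frac1a\ln(1-a\alpha)-\ln|1-\alpha|.$$

By (7), $\mathbb E\Gamma(\alpha_0)=(1+1/a)(\ln\varrho-\chi)$. The constant term of $\Gamma$ is at least $-2/(1-a)>-2.003$.

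We claim that $\Gamma+d-c\ge0$ on $[1/2,1/(2a)]$, with equality only at $2/(1+a)$. There are three ranges.

For $1/2\le\alpha\le1$, we have $c=0$ and

$$-\Gamma(\alpha)\le2.003-\alpha+\ln(1-\alpha)<0.81-0.72(4\alpha^2-1).$$

The strict inequality holds at $\alpha=1/2$. It persists by comparing derivatives, since $5.76\alpha^2-6.76\alpha+2$ has negative discriminant.

For $1<\alpha\le3$, we have $c=d=0$. Here $\Gamma$ is strictly convex, and both $\Gamma$ and $\Gamma'$ vanish at $2/(1+a)$.

For $\alpha>3$, put $u=\alpha-1$. The denominators $1-a\alpha$ contribute at most $-5\ln(1-a\alpha)$ to $c$, and $-(1/a-5)\ln(1-a\alpha)\ge0.995\alpha$. Therefore

$$\Gamma-c\ge0.995u-1.008-\ln u-\frac52\ln^+\frac{2u}5-\frac52\ln^+\frac{u-2}3.$$

The right side is positive on each of three intervals:

- On $[2,5/2]$, it is increasing and exceeds $0.28$.
- On $[5/2,5]$, it exceeds $0.29$, by the tangent bound $\ln u\le u/3.6+0.281$.
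- On $[5,\infty)$, it exceeds $0.09$, by $\ln u\le u/7.2+0.975$ and $\ln\frac{u-2}3\le u/5-0.889$.

This proves the claim. Lemma 6 now gives

$$\mathbb E\Gamma(\alpha_0)\ge\mathbb E(\Gamma+d-c)(\alpha_0)\ge0,$$

so $\chi\le\ln\varrho\le\ln\rho^*$. Equality requires the extreme active eigenvalues to be $\mu$ and $L$, and $\alpha_0=\alpha^*$ almost surely.

For attainment, take a quadratic with eigenvalues $\mu$ and $L$. In part 1, start on an eigenvector for $\mu$ with $\alpha_0=1/(2\mu)$. In part 2, take $\alpha_0=\alpha^*$ and choose $g_0$ with $\ell_0=(L+\mu)/4$. In both cases the stepsize stays constant and gives the stated rate. ∎

## 5. Examples and Comparisons

*Quadratics do not reveal the barrier.* Repeat the Chebyshev stepsizes of Young (1953) in increasing order:

$$\alpha_j^{-1}=\frac{L+\mu}2+\frac{L-\mu}2\cos\frac{(2j+1)\pi}{2T},\qquad 0\le j<T.$$

Consecutive ratios are at most $1+\pi\kappa/(2T)$, while the rate on quadratics is at most $2^{1/T}(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus every $q>1$ permits full acceleration on quadratics, and Theorem 7 needs a nonquadratic cost. Clément and Steinerberger (2026) study related increasing schedules with restarts.

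*A power of $q$ is necessary.* Define $\zeta_0=1/\kappa$ and $\zeta_{j+1}=\zeta_j\exp(\operatorname{arsinh}(1-\zeta_j))$. The silver schedule of length $2^j$ has stepsizes at most $(1+\kappa\zeta_j)/L$. It contracts the distance to the minimizer by the factor $(1-\zeta_j)/(1+\zeta_j)$ on every $L$-smooth, $\mu$-strongly convex function (Altschuler and Parrilo, 2023).

Let $\gamma=1+\sqrt2$. The recursion gives $\gamma e^{-\zeta_j}\le\zeta_{j+1}/\zeta_j\le\gamma$, and hence $\gamma^j/e\le\kappa\zeta_j\le\gamma^j$ whenever $\gamma^j\le\kappa$. For $2\le q\le\kappa$, repeat the longest schedule with $\gamma^j\le q-1$. It is $q$-controlled and achieves $-\ln\rho=\Omega(q^{0.21}/\kappa)$. In the range of Theorem 7, the best worst-case speedup over $\alpha^*$ therefore lies between constant multiples of $q^{0.21}$ and $q^3$.

*Oscillation helps.* With two eigenvalues, the exceptional runs in Theorem 10 can be identified.

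**Proposition 11.** On a quadratic whose only eigenvalues are $\mu$ and $L$, with $\kappa\ge4000$, AdGD has $\rho<\rho^*$ unless $\alpha_k=\alpha^*$ for all $k\ge2$.

**Proof.** Scale to $L=1$, so that $\alpha_k\in[1/2,\kappa/2]$ for $k\ge1$. Let $r_k$ be the ratio of the norms of the $L$- and $\mu$-components of $g_k$. Then $r_{k+1}=r_k|1-\alpha_k|/(1-\mu\alpha_k)$ for $k\ge1$, and $\ell_k$ is an increasing function of $r_k$. Write $\xi_k=(r_k,\alpha_k)$, and let $\xi^*=(r^*,\alpha^*)$ be the fixed point, at which $\ell=(1+\mu)/4$.

Suppose $\rho=\rho^*$. By Theorem 10, three consecutive stepsizes tend to $\alpha^*$ along a subsequence. By (6), $\xi_k$ accumulates at $\xi^*$.

For $k\ge2$, the only possible predecessor of $\xi^*$ is itself. Indeed, $\xi_{k+1}=\xi^*$ forces $r_k\le r^*$, and hence $\alpha_k\ge\alpha^*$. The growth term is then inactive, so $r_k=r^*$ and $\alpha_k=\alpha^*$. By compactness, if $\xi_{k+1}$ is close to $\xi^*$, then so is $\xi_k$, and the growth term is inactive.

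Near $\xi^*$, the update is therefore a smooth map. Its Jacobian at $\xi^*$ has trace $1$ and determinant

$$\frac2{\rho^*}\cdot\frac{(\ell^2-\mu^2)(1-\ell^2)}{\ell^2(1-\mu^2)}>1.$$

Both eigenvalues have modulus greater than one, so the local inverse is a contraction in a suitable norm. Iterating it backward from arbitrarily late visits near $\xi^*$ gives $\xi_2=\xi^*$. ∎

## 6. Conclusion

Under a fixed growth limit, no choice of stepsizes improves on the optimal constant stepsize by more than a constant factor in the worst case. Any rule with dimension-free complexity $O(\kappa^{1-\eta}\ln(1/\varepsilon))$ must sometimes increase its stepsize by a factor $\Omega(\kappa^{\eta/3})$ in a single iteration. For large $\kappa$ and costs that are $C^2$ near the minimizer, AdGD already attains the benchmark rate and improves on it whenever its stepsize keeps oscillating.

Three questions remain open. The exact power of $q$ is unknown, and our constant $C$ is very large. The dimension of the hard function grows with the horizon, so the barrier in fixed dimension is not settled. Finally, Theorem 10 does not cover $3<\kappa<4000$, which includes the experiment with $\kappa=9$ in Wang et al. (2026). We conjecture that the worst-case rate of AdGD is $\max\{1/2,\rho^*\}$ for every $\kappa$.
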